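# Faces of an Integer Polyhedron by a Dimension Count

Claude

*Autonomous unpublished manuscript*

In [3] Gomory characterized the faces of an integer polyhedron associated with the constraints

$$Ax=b,\qquad x\ge 0. \tag{1}$$

His main result, Theorem 1 below, says that the faces not passing through the origin of the nonbasic variables are the basic feasible solutions of a system of linear inequalities. This note obtains both directions of that theorem from one identity, found by adjoining the origin to a face. The known proof is already short and uses the same property of the origin, so the gain is one of economy and not a new idea. A comparison follows the proof. We then prove the other three theorems of [3], with their hypotheses made explicit.

In (1), $A=(A',I)$ is an $m\times(m+n)$ integer matrix, $n\ge1$, and $b$ is an integer vector. Let $x'$ consist of the $n$ variables belonging to $A'$. Divide the columns of $A$ into a nonsingular matrix $B$ and a remainder $N$, and let $t$ consist of the $n$ variables belonging to $N$. The polyhedron $P''$ is the convex hull of the integer points $x'$ that are admitted when $x\ge0$ is weakened to $t\ge0$.

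Both $x'$ and $t$ are affine coordinates on the flat $Ax=b$, and we work with $t$. The vector $x'$ is integral exactly when $x$ is, that is, when $t$ is integral and $b-Nt\in B\mathbb Z^m$. Let $g_1,\dots,g_n$ and $g_0$ be the images of the columns of $N$ and of $b$ in the group $G=\mathbb Z^m/B\mathbb Z^m$, which has order $D=|\det B|$. Then $P''$ is the convex hull of the nonnegative integer vectors $T=(t_1,\dots,t_n)$ with

$$\sum_{i=1}^n t_i g_i=g_0. \tag{2}$$

These vectors will be called *solutions*. Solutions exist, because $A$ contains $I$ and so the $g_i$ generate $G$. Adding $D$ to a component of a solution gives another solution, so $P''$ has dimension $n$.

As in [3], "face" means what is now called a facet. The inequality $\pi t\ge\pi_0$ is a *face* if it holds on $P''$ and the set $F$ of points of $P''$ giving equality has dimension $n-1$. In particular, a face has $\pi\ne0$. A solution $T$ is *tight* if $\pi T=\pi_0$. A vector $\pi$ is a *basic feasible solution* of the system

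$$\pi T\ge\pi_0\qquad\text{for all solutions }T \tag{3}$$

if it satisfies (3) and the tight rows $T$ have rank $n$.

The dimension of a set is that of its affine hull, and the empty set has dimension $-1$. Thus adjoining a point outside the affine hull raises the dimension by one.

**THEOREM 1.** *Let $\pi_0\ne0$. Then $\pi t\ge\pi_0$ is a face of $P''$ exactly when $\pi$ is a basic feasible solution of* (3).

PROOF. Both conditions include (3), so assume it, and let $E$ be the set of tight solutions. A convex combination of solutions gives equality only when every solution occurring in it is tight. Hence $F$ is the convex hull of $E$. The linear span of $E$ is the affine hull of $E\cup\{0\}$, and the origin does not satisfy the equation $\pi t=\pi_0$ that holds on $E$. Therefore

$$\operatorname{rank}E=\dim\,(E\cup\{0\})=\dim F+1. \tag{4}$$

So the rank is $n$ exactly when $\dim F=n-1$. ∎

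Three remarks concern the scope of the theorem and its relation to earlier work.

*First.* The condition $\pi_0\ne0$ appears in [3] in a remark after the theorem. It cannot be omitted: for $\pi_0=0$ the only basic feasible solution is $\pi=0$, which is not a face.

The faces it excludes are easily listed. Any $\pi$ satisfying (3) is nonnegative, since each component of a solution can be increased by arbitrary multiples of $D$. A face has a tight solution, so it has $\pi_0\ge0$. If $\pi_0=0$ and $\pi_i>0$, then $F$ lies in the hyperplane $t_i=0$, and the face is a positive multiple of $t_i\ge0$. Conversely, $t_i\ge0$ is a face whenever some solution has $t_i=0$, as one sees by adding $D$ to each other component in turn.

*Second.* Although (3) is infinite, its basic feasible solutions for $\pi_0>0$ are those of a finite system. Call a solution *irreducible* if no other solution lies below it in the componentwise order. Its components are then less than $D$. Every solution has the form $T'+u$ with $T'$ irreducible and $u\ge0$. So (3) has the same feasible vectors as

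$$\pi\ge0,\qquad \pi T\ge\pi_0\quad\text{for all irreducible }T. \tag{5}$$

Fix a feasible $\pi$, necessarily nonzero. If no solution is tight, $\pi$ is basic in neither system. Otherwise the tight rows of the two systems span the same space. Indeed, if $T=T'+u$ is tight, then $T'$ is tight and $u$ is a combination of unit vectors $e_i$ with $\pi_i=0$. Conversely, each such $e_i$ is a multiple of the difference of the tight solutions $T+De_i$ and $T$.

*Third.* No proof of Theorem 1 is printed in [3]. The closest earlier argument is Gomory's in [4], which I describe from memory. It proves the two implications separately. In one it selects solutions generating the hyperplane and shows them to be linearly independent, because the hyperplane misses the origin. In the other it passes from $n$ independent tight rows back to a generating set.

The usual modern account uses Fulkerson's blocking polyhedra [2], [7, Chapter 9]; see [1] for this approach to a related polyhedron. One shows that $P''$ is a polyhedron whose recession cone is the nonnegative orthant, and then applies the duality between its facets and the vertices of its blocker.

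The proof above has no separate converse and selects no independent set. It uses neither finite generation, nor the sign of $\pi$, nor duality. It also gives the dimension of $F$ for every valid inequality with $\pi_0\ne0$. The linear algebra in (4) is standard, and the saving over [4] is small.

For the remaining theorems we vary the list $g_1,\dots,g_n$ and the element $g_0$. The definitions and results above apply to any equation (2) that has a solution. In place of the origin we now adjoin a solution that uses a new variable. This is the familiar step of sequential lifting, due to Padberg [6] and, for general integer variables, Wolsey [8].

**LEMMA.** *Let $\pi t\ge\pi_0$ be a face for* (2), *and add a term $t_{n+1}g_{n+1}$ to the left side of* (2). *Suppose that $\pi t+\lambda t_{n+1}\ge\pi_0$ holds for all solutions of the enlarged equation, with equality for one that has $t_{n+1}>0$. Then it is a face for the enlarged equation.*

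PROOF. The old tight solutions form a set of dimension $n-1$ in $t_{n+1}=0$. The additional one raises the dimension to $n$. It can be no larger, because $\pi\ne0$. ∎

Suppose now that $G$ is the direct sum of the cyclic groups generated by $g_1,\dots,g_p$, of orders $q_1,\dots,q_p$. For $k=0$ and for $k>p$, write $g_k=\sum_{i\le p}\gamma_{k,i}g_i$ with integers $0\le\gamma_{k,i}<q_i$. The sufficiency in the next theorem is stated in [3].

**THEOREM 2.** *For such a decomposition and any $s\le p$, the inequality*

$$t_s+\sum_{k>p}\gamma_{k,s}t_k\ge\gamma_{0,s} \tag{6}$$

*is a face of $P''$ exactly when $\gamma_{k,s}\le\gamma_{0,s}$ for all $k>p$.*

PROOF. At a solution, the left side is a nonnegative integer congruent to $\gamma_{0,s}$ modulo $q_s$. So (6) is always valid.

Assume the condition. With only $g_1,\dots,g_p$ present, the solutions are $t_i=\gamma_{0,i}+q_iz_i$ with arbitrary integers $z_i\ge0$, and $t_s\ge\gamma_{0,s}$ is a face. Restore the other elements one at a time. When $g_k$ is restored, put $t_k=1$, let $t_1,\dots,t_p$ be the coordinates of $g_0-g_k$, and put all other variables equal to zero. This solution has $t_s=\gamma_{0,s}-\gamma_{k,s}$, so it is tight and the Lemma applies.

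If instead $\gamma_{k,s}>\gamma_{0,s}$ for some $k>p$, every tight solution has $t_k=0$. This equation is independent of equality in (6), which involves $t_s$. Hence $\dim F\le n-2$. ∎

**COROLLARY.** *If every $q_i$ is $2$ and $g_0\ne0$, then some $s$ has $\gamma_{0,s}=1$, and* (6) *is a face for each such $s$.*

To change the right-hand side, form the directed graph on $G$ with an arc of length $\pi_i$ from $g$ to $g+g_i$, for every $g$ and $i$. The solutions with right-hand side $g$ are the vectors $T$ that count the arcs of each type in a walk from $0$ to $g$. The length of that walk is $\pi T$. The hypothesis below holds in particular when $g_0$ separates $g'$ from $0$ in a shortest path tree rooted at $0$, which is the case stated in [3].

**THEOREM 3.** *Let $\pi t\ge\pi_0$ be a face for $g_0$. Suppose that a shortest path from $0$ to $g'$ passes through $g_0$, and that its part after $g_0$ has length $\ell$. Then $\pi t\ge\pi_0+\ell$ is a face for $g'$.*

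PROOF. The distance from $0$ to $g_0$ is $\pi_0$. The distance to $g'$ is therefore $\pi_0+\ell$, and the new inequality is valid. Let $u$ count the arcs of the path after $g_0$. Translation by $u$ carries the tight solutions for $g_0$ into those for $g'$. The latter thus have dimension at least $n-1$, and exactly $n-1$ because $\pi\ne0$. ∎

Lastly, let $P^*$ be the polyhedron obtained from (2) with one variable for each nonzero element of $G$. Write the coefficients of a face of $P^*$ as $\pi^*(g)$, and put $\pi^*(0)=0$. The following is Gomory's master theorem; see also [4, Theorem 13] and [5, Theorem 1.2].

**THEOREM 4.** *Every face of $P''$ with $\pi_0>0$ has the form $\sum_i\pi^*(g_i)t_i\ge\pi_0$ for some face $(\pi^*,\pi_0)$ of $P^*$. If $g_1,\dots,g_n$ are distinct and nonzero, this also holds for faces with $\pi_0=0$.*

PROOF. Suppose first that the $g_i$ are distinct and nonzero. It is enough to extend a face over one missing element $g_{n+1}$ and then repeat. Among the solutions $(T,k)$ of the enlarged equation with $k\ge1$, let

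$$\lambda=\max\frac{\pi_0-\pi T}{k}.$$

This maximum exists. An old tight solution $T$, with $k=D$, gives the value $0$. Since $\pi\ge0$, a positive value does not decrease when the components of $T$ are reduced modulo $D$ and $k$ is reduced modulo $D$ into $\{1,\dots,D\}$. So only finitely many pairs need be compared. By the choice of $\lambda$, the inequality $\pi t+\lambda t_{n+1}\ge\pi_0$ is valid, and it is tight at a maximizing pair. The Lemma shows that it is a face.

Now allow repeated and zero elements, and let $\pi_0>0$. By Theorem 1 the tight solutions have rank $n$, so each $t_i$ is positive in one of them. If $g_i=g_j$, moving a unit from $t_i$ to $t_j$ in that solution gives $\pi_j\ge\pi_i$, and by symmetry $\pi_i=\pi_j$. If $g_i=0$, removing a unit from $t_i$ gives $\pi_i=0$.

Add together the variables belonging to each nonzero element, and discard those belonging to $0$. This linear map is surjective, takes the solutions onto those of the reduced equation, and preserves the left side of the inequality. The reduced inequality is therefore valid, and its tight solutions have full rank. By Theorem 1 it is a face, and the first case applies to it. ∎
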